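# Sharp Step Sizes for the First-Order Primal-Dual Algorithm in MRF Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt, Savchynskyy, Kappes and Schnörr derived a step size for the Chambolle–Pock algorithm on the LP relaxation of pairwise MAP inference by bounding the norm of the constraint matrix. We determine the spectrum of this matrix for arbitrary factor orders and state sets, and obtain the exact range of step sizes that work for all potentials. We then go beyond the norm. If the primal step projects every factor onto its simplex, the number of states can be replaced by a count of nearly optimal configurations. The resulting condition guarantees global convergence, and it becomes exact for every instance as the potentials are scaled up. For a fixed hypergraph with factors of order $r$, $K$ states and independent uniform potentials, the critical step size is $\Theta(K^{-(r-1)/(r+2)})$, whereas the best norm condition gives $\Theta(K^{-(r-1)/2})$. On grids, $K^{-1/2}$ improves to $K^{-1/4}$ up to logarithms, and this exponent is optimal.

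**Keywords:** graphical model, MAP inference, local polytope, primal-dual algorithm, step size, random linear program.

## 1 Introduction

### 1.1 Overview

A discrete Markov random field (MRF) on a hypergraph $\mathcal G=(\mathcal V,\mathcal F)$ assigns to a labeling $x$ the energy $\sum_{a\in\mathcal F}\theta_a(x_a)$. The standard relaxation of maximum-a-posteriori (MAP) inference is the linear program (LP)

$$E^*(\theta)=\min\{\langle\theta,\mu\rangle:\ L\mu=c,\ \mu\ge0\}\tag{1}$$

over the local polytope. Schmidt et al. [1] solve it with the first-order primal-dual (FPD) algorithm of Chambolle and Pock [2], choosing the step size by $\tau^2\lambda_{\max}(LL^\top)\le1$. Their main theorem [1, Th. 1] concerns pairwise models with $K$ states per variable and maximal degree $d$. It states that

$$\lambda_{\max}(LL^\top)\le\tfrac12\Big(3K+d+\sqrt{K^2+6dK+d^2}\Big),\tag{2}$$

which permits steps of order $(K+d)^{-1/2}$. We ask how large the step can actually be.

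### 1.2 Related Work and Motivation

The general convergence condition has since been relaxed to $\tau^2\|L\|^2<4/3$. This was shown for linear constraints in [3, 4] and for general convex problems in [5, 6]. Other extrapolation parameters are treated in [6, 7]. Scalar examples show that $4/3$ is optimal [4, 6], so further progress requires information other than the norm. Diagonal preconditioning [8], entropic steps [9] and line search [10] obtain different step rules by changing the metric or varying the step. We keep Euclidean projections and a constant step.

He et al. [4] report that much larger steps work on assignment problems, and they present their rule as a heuristic. Lu and Yang [11] show that the algorithm identifies the active variables of an LP, at a speed governed by a nondegeneracy margin involving the reduced costs. Their analysis assumes $\tau\le1/(2\|L\|)$. We use the reduced costs to prove global convergence for steps far above $1/\|L\|$.

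Several of our tools are known. Splitting vectors into constant and zero-sum parts is classical; see [12] for related spectral calculations on transportation polytopes. For random potentials we use an inequality of Dyer, Frieze and McDiarmid [13]. We also borrow two ideas from random assignment: writing a cost as a minimum of independent copies [14], and showing that optimal solutions avoid expensive entries [15].

### 1.3 Contribution

We improve on (2) in three steps.

- For arbitrary models we determine the spectrum of $LL^\top$ (Theorem 1) and the exact range of steps for which FPD converges for all potentials (Theorem 2).
- For FPD with simplex projections we prove a step-size condition that counts only configurations of small reduced cost. It is asymptotically exact for every instance (Theorem 3).
- For the same iteration with uniform random potentials, the synthetic test case of [1], we find the order of the critical step size. It exceeds the norm bound by a power of $K$ (Theorem 4).

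## 2 Methods

### 2.1 LP Relaxation of the MAP Problem

We identify unary factors with nodes, so that $\mathcal F=\mathcal V\cup\mathcal H$, where $\mathcal H$ is the set of factors of order at least two. The letters $u,v$ denote nodes, $b$ a factor in $\mathcal H$, and $a$ any factor.

Node $v$ has a set $\mathcal X_v$ of $K_v\ge2$ states and lies in $d_v\ge1$ factors of $\mathcal H$. Put $\mathcal X_b=\prod_{v\in b}\mathcal X_v$ and $K_b=|\mathcal X_b|$. Let $K$, $d$ and $r$ be the maxima of $K_v$, $d_v$ and $|b|$. A *slice* of $b$ is a set $\{x_b\in\mathcal X_b:x_v=i\}$ with $v\in b$ and $i\in\mathcal X_v$. It has $w_{vb}=K_b/K_v$ elements.

Let $L_{vb}$ sum a vector on $\mathcal X_b$ over these slices. The constraints $L\mu=c$ are

$$(L\mu)_v=\mathbb 1^\top\mu_v=1,\qquad (L\mu)_{vb}=L_{vb}\mu_b-\mu_v=0\quad(v\in b).$$

Feasible points lie in the product $\Delta$ of the probability simplices on the sets $\mathcal X_a$, $a\in\mathcal F$. The dual of (1) is $\max\{\langle c,\nu\rangle:L^\top\nu\le\theta\}$, where

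$$(L^\top\nu)_v(i)=\nu_v-\sum_{b\ni v}\nu_{vb}(i),\qquad (L^\top\nu)_b(x_b)=\sum_{v\in b}\nu_{vb}(x_v).$$

An optimal dual solution $\nu^*$ has *reduced costs* $\rho=\theta-L^\top\nu^*\ge0$. They vanish on the support of every optimal $\mu^*$.

For a set $S$ of coordinates of $\mu$, let $T(S)$ be the space of vectors $z$ that are supported in $S$ and satisfy $\mathbb 1^\top z_a=0$ for all $a$. Define

$$\lambda(S)=\max\{\|Lz\|^2:\ z\in T(S),\ \|z\|\le1\}.$$

When $S$ contains all coordinates, we write $T$ and $\lambda_\Delta$.

### 2.2 Primal-Dual Iteration Scheme

With $\Pi_C$ the Euclidean projection onto $C$, the FPD iteration is

$$\begin{aligned}\mu^{t+1}&=\Pi_C\big(\mu^t+\tau(L^\top\zeta^t-\theta)\big),\\ \nu^{t+1}&=\nu^t-\tau(L\mu^{t+1}-c),\\ \zeta^{t+1}&=2\nu^{t+1}-\nu^t.\end{aligned}\tag{3}$$

We consider two sets $C$. The nonnegative orthant $C=\mathbb R_+$ gives exactly the algorithm of [1]. The choice $C=\Delta$ extends to all factors the unary simplex projections discussed in [1, Remark 2]. Projection onto a simplex can be done in linear time (see [16]), so both iterations have the same order of cost.

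After one step we have $\mu^t\in C$ and $\zeta^t=\nu^t-\tau(L\mu^t-c)$. We number the iterates so that this holds from $t=0$.

We call (3) *convergent* if, from every starting point, $(\mu^t,\nu^t)$ tends to a saddle point of $\langle\theta,\mu\rangle-\langle\nu,L\mu-c\rangle$, $\mu\in C$. The limit of $\mu^t$ then solves (1). We say that (3) *cycles* if it has an orbit of period two with distinct primal points.

**Theorem 1.** *Let $M$ be the symmetric $\mathcal F\times\mathcal F$ matrix whose nonzero entries are*

$$M_{vv}=K_v+d_v,\qquad M_{bb}=\sum_{v\in b}w_{vb},\qquad M_{vb}=M_{bv}=\sqrt{w_{vb}}\quad(v\in b),$$

*and let $N_v=\operatorname{diag}(w_{vb})_{b\ni v}+\mathbb 1\mathbb 1^\top$. The nonzero eigenvalues of $LL^\top$ are those of $M$, together with $K_v-1$ copies of those of each $N_v$. Moreover,*

$$\lambda_{\max}(LL^\top)=\lambda_{\max}(M),\qquad \lambda_\Delta=\max_v\lambda_{\max}(N_v).$$

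*With $w=K^{r-1}$,*

$$\lambda_{\max}(LL^\top)\le\Lambda:=\tfrac12\Big(K+d+rw+\sqrt{(rw-K-d)^2+4rdw}\Big).\tag{4}$$

*For connected $\mathcal G$, equality holds in (4) if and only if $K_v=K$, $d_v=d$ and $|b|=r$ for all $v$ and $b$.*

All proofs are collected in the appendix.

**Remark 1.** For $r=2$, (4) is (2). If all nodes have $K$ states and all factors of $\mathcal H$ have order $r$, then $\lambda_\Delta=K^{r-1}+d$.

The remaining results rest on two criteria of nearly the same form.

**Proposition 1.** *Let $C\in\{\mathbb R_+,\Delta\}$. For $\mu,\mu'\in C$ write $\delta=\mu'-\mu$.*

*(a) Let $(\mu^*,\nu^*)$ be an optimal pair with reduced costs $\rho$. Suppose that, for some $q\in[0,1)$,*

$$\tfrac34\tau\|L\delta\|^2\le q\Big(\tfrac1\tau\|\delta\|^2+\langle\rho,\mu+\mu'\rangle\Big)\quad\text{for all }\mu,\mu'\in C.\tag{5}$$

*Then (3) is convergent. With $R^2=\|\mu^0-\mu^*\|^2+\|\nu^0-\nu^*\|^2+\tau\langle\rho,\mu^0\rangle$, the average $\bar\mu^t$ of $\mu^1,\dots,\mu^t$ satisfies*

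$$\|L\bar\mu^t-c\|\le\frac{2R}{\tau t},\qquad|\langle\theta,\bar\mu^t\rangle-E^*|\le\frac1{\tau t}\Big(\frac{R^2}{1-q}+2R\|\nu^*\|\Big).\tag{6}$$

*(b) Suppose that two distinct points $\mu,\mu'\in C$ satisfy $L(\mu+\mu')=2c$ and*

$$\tfrac34\tau\|L\delta\|^2\ge\tfrac1\tau\|\delta\|^2+2\big(\langle\theta,\mu+\mu'\rangle-2E^*\big).\tag{7}$$

*Then (3) cycles.*

**Theorem 2.** *Fix the hypergraph and the state sets. Let $\lambda_C=\lambda_{\max}(M)$ if $C=\mathbb R_+$, and $\lambda_C=\lambda_\Delta$ if $C=\Delta$. Then (3) is convergent for all $\theta$ if and only if $\tau^2\lambda_C<4/3$. If $\tau^2\lambda_C>4/3$, it cycles for all $\theta$ in a neighborhood of zero.*

Sufficiency is the condition of [3–6], evaluated by Theorem 1. The converse shows that this condition is sharp on every individual local polytope.

**Remark 2.** In the setting of (2),

$$2K+d\le\lambda_{\max}(M)\le\Lambda\le\tfrac87(2K+d).$$

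Indeed, $2K+d$ is an eigenvalue of the principal submatrix on a node of degree $d$ and its edges. The last inequality is equivalent to $(3K-2d)^2\ge0$. For $C=\mathbb R_+$, a rule that ignores the potentials can therefore enlarge the step of [1] by a factor of at most $\sqrt{32/21}$.

### 2.3 Step Sizes Beyond the Spectral Bound

From now on $C=\Delta$. The *critical step size* $\tau^*(\theta)$ is the supremum of all $\tau_0$ such that (3) is convergent for every $\tau\in(0,\tau_0)$.

On a simplex, at most one unit of mass can move in an iteration. When that mass involves configurations of large reduced cost, the last term of (5) pays for the move. Only the remaining configurations need a spectral estimate.

**Theorem 3.** *Let $\theta$ be arbitrary.*

*(a) Let $\rho$ be the reduced costs of any optimal dual solution. For $\gamma>0$, let $S_\gamma$ be the set of coordinates with $\rho_a(x_a)<\gamma$. If*

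$$\tau^2\lambda(S_\gamma)+\frac{2(r+d)\,\tau}{\gamma}<\frac43,\tag{8}$$

*then (3) is convergent, and (6) holds with $q$ equal to $3/4$ of the left side of (8). If every slice contains at most $k$ elements of $S_\gamma$, then $\lambda(S_\gamma)\le rk+d$.*

*(b) Let $S^*$ be the union of the supports of the solutions of (1). If $\tau^2\lambda(S^*)\ge4/3$, then (3) cycles. Furthermore,*

$$\lim_{s\to\infty}\tau^*(s\theta)=\frac2{\sqrt{3\lambda(S^*)}},\tag{9}$$

*where the right side is $+\infty$ if $\lambda(S^*)=0$.*

**Remark 3.** Letting $\gamma\to\infty$ in (8) recovers the condition of Theorem 2. At the other extreme, suppose that (1) has a unique solution and that it is integral. Choose a strictly complementary dual solution, and let $\gamma$ be its smallest positive reduced cost. Then $T(S_\gamma)=\{0\}$, and (8) becomes $\tau<2\gamma/(3(r+d))$. The number of states does not appear.

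**Remark 4.** Distinct primal and dual steps $\tau_p,\tau_d$ correspond, after rescaling $\nu$, to the common step $\sqrt{\tau_p\tau_d}$ and the potentials $\sqrt{\tau_p/\tau_d}\,\theta$. Condition (8) then reads

$$\tau_p\tau_d\,\lambda(S_\gamma)+2(r+d)\tau_d/\gamma<4/3.$$

The limit in (9) is thus obtained on a fixed instance by changing the ratio of the steps.

## 3 Results for Synthetic Models

**Test Cases.** Condition (8) involves an optimal dual solution. For random potentials it can be verified in advance. Fix $r\ge2$ and a degree bound $d$, and consider a sequence of models with $K\to\infty$. Every node has $K$ states, and every factor of $\mathcal H$ has order $r$. All entries of $\theta$, including the unary ones, are independent and uniform on $[0,1]$. Put

$$g=K^{-(r-1)/(r+2)}.$$

**Theorem 4.** *There are constants $\kappa_1,\kappa_2>0$, depending only on $r$ and $d$, such that the following statements hold with probability tending to one.*

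*(a) If $\log|\mathcal V|\le K^{o(1)}$, then (3) cycles for every $\tau\ge\kappa_2g$.*

*(b) If $|\mathcal V|\le K^{o(1)}$, then (3) is convergent for every $\tau\le\kappa_1g$.*

*(c) If $\mathcal G$ is a rectangular 4-neighbor grid with $\log|\mathcal V|\le K^{o(1)}$, then (3) is convergent for every $\tau\le\kappa_1K^{-1/4}/\log^2(K|\mathcal V|)$.*

**Dependence on the number of states.** For a fixed hypergraph, the results compare as follows.

| Factor order | Bound (2) of [1] | Best rule valid for all $\theta$ | $\tau^*(\theta)$ for random $\theta$ |
|---|---|---|---|
| $2$ | $\Theta(K^{-1/2})$ | $\Theta(K^{-1/2})$ | $\Theta(K^{-1/4})$ |
| $3$ | not covered | $\Theta(K^{-1})$ | $\Theta(K^{-2/5})$ |
| $r\ge3$ | not covered | $\Theta(K^{-(r-1)/2})$ | $\Theta(K^{-(r-1)/(r+2)})$ |

For every fixed order, the critical step thus decays more slowly than $1/K$.

**Dependence on the number of variables.** By (a) and (c), $\tau^*(\theta)=K^{-1/4+o(1)}$ on grids with up to $\exp(K^{o(1)})$ nodes. This includes all grids of size polynomial in $K$.

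## 4 Conclusion

For arbitrary potentials, the admissible constant steps of FPD are now known exactly on every model. With simplex projections, individual instances admit much larger steps, governed by their nearly optimal configurations. For uniform random potentials the gain is a power of $K$, with matching upper and lower bounds.

These results concern convergence from every starting point. We do not claim that the cycles attract a particular initialization, or that the largest admissible step minimizes the running time. Whether the orthant iteration also tolerates larger steps on random instances remains open.

## 5 Appendix

### Proof of Theorem 1

Let $Z=T^\perp$ be the space of primal vectors that are constant on each factor. Let $T'$ be the space of dual vectors with $\nu_v=0$ and $\mathbb 1^\top\nu_{vb}=0$ for all $v\in b$. Then $L$ maps $T$ into $T'$ and $Z$ into $(T')^\perp$, so the two parts can be treated separately.

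On $Z$, use the orthonormal coordinates $\mu_v=y_v\mathbb 1/\sqrt{K_v}$ and $\mu_b=-y_b\mathbb 1/\sqrt{K_b}$. They give the positive definite form

$$\|L\mu\|^2=\sum_vK_vy_v^2+\sum_v\sum_{b\ni v}(y_v+\sqrt{w_{vb}}\,y_b)^2=y^\top My.\tag{10}$$

For $\nu\in T'$ and distinct $u,v\in b$, the functions $\nu_{ub}(x_u)$ and $\nu_{vb}(x_v)$ are orthogonal on $\mathcal X_b$. Hence

$$\|L^\top\nu\|^2=\sum_v\Big(\Big\|\sum_{b\ni v}\nu_{vb}\Big\|^2+\sum_{b\ni v}w_{vb}\|\nu_{vb}\|^2\Big).$$

So $LL^\top$ acts on $T'$ as $\bigoplus_vN_v\otimes I_{K_v-1}$. This gives the spectrum and the formula for $\lambda_\Delta$.

Let $B_vy=(y_v+\sqrt{w_{vb}}\,y_b)_{b\ni v}$. Then $B_vB_v^\top=N_v$, and $B_v^\top B_v\preceq M$ by (10). Therefore $\lambda_{\max}(N_v)\le\lambda_{\max}(M)$.

Finally, $\Lambda$ is the Perron eigenvalue of

$$\begin{pmatrix}K+d&d\sqrt w\\ r\sqrt w&rw\end{pmatrix}.$$

Take its positive eigenvector $(\alpha,\beta)$ and set $y_v=\alpha$, $y_b=\beta$. Then $My\le\Lambda y$. Equality holds exactly when $K_v=K$, $d_v=d$ and $|b|=r$ throughout. The Perron–Frobenius theorem gives (4). It also gives the equality statement, since $M$ is irreducible for connected $\mathcal G$. ∎

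### Proof of Proposition 1

Put $Q(\delta)=\frac1\tau\|\delta\|^2-\frac34\tau\|L\delta\|^2$.

**(a)** Let $e^t=L\mu^t-c$ and $\delta^t=\mu^{t+1}-\mu^t$. For any saddle point $(\hat\mu,\hat\nu)$ define

$$G_t=\langle\theta-L^\top\hat\nu,\mu^t-\hat\mu\rangle\ge0,\qquad W_t=\tfrac1\tau\big(\|\mu^t-\hat\mu\|^2+\|\nu^t-\hat\nu\|^2\big)-\tfrac\tau2\|e^t\|^2.$$

We have $\zeta^t=\nu^{t+1}+\tau L\delta^t$. Testing the projection in (3) against $\hat\mu$ therefore gives

$$G_{t+1}\le\langle\nu^{t+1}-\hat\nu,e^{t+1}\rangle+\tau\langle L\delta^t,e^{t+1}\rangle-\tfrac1\tau\langle\delta^t,\mu^{t+1}-\hat\mu\rangle.$$

After multiplication by two, the three terms on the right are

$$\begin{aligned}&\tfrac1\tau\big(\|\nu^t-\hat\nu\|^2-\|\nu^{t+1}-\hat\nu\|^2\big)-\tau\|e^{t+1}\|^2,\\ &\tau\big(\|e^{t+1}\|^2-\|e^t\|^2+\|L\delta^t\|^2\big),\\ &\tfrac1\tau\big(\|\mu^t-\hat\mu\|^2-\|\mu^{t+1}-\hat\mu\|^2-\|\delta^t\|^2\big).\end{aligned}$$

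Adding them and using $2\|e^t\|^2+2\|e^{t+1}\|^2=\|e^t+e^{t+1}\|^2+\|L\delta^t\|^2$ yields

$$W_t-W_{t+1}\ge2G_{t+1}+Q(\delta^t)+\tfrac\tau4\|e^t+e^{t+1}\|^2.\tag{11}$$

Now take $(\hat\mu,\hat\nu)=(\mu^*,\nu^*)$, so that $G_t=\langle\rho,\mu^t\rangle$, and put $H_t=W_t+G_t$. By (5) and (11),

$$H_t-H_{t+1}\ge(1-q)\big(G_t+G_{t+1}+\tfrac1\tau\|\delta^t\|^2\big)+\tfrac\tau4\|e^t+e^{t+1}\|^2.\tag{12}$$

Applied to $\mu^*$ and $\mu^t$, condition (5) gives $\frac\tau2\|e^t\|^2\le\frac23\big(\frac1\tau\|\mu^t-\mu^*\|^2+G_t\big)$. Hence

$$\tfrac13\|\mu^t-\mu^*\|^2+\|\nu^t-\nu^*\|^2\le\tau H_t\le\tau H_0\le R^2.\tag{13}$$

The iterates are thus bounded. By (12), $\sum_t\|\delta^t\|^2<\infty$ and $e^t+e^{t+1}\to0$. Since also $e^{t+1}-e^t=L\delta^t\to0$, we get $e^t\to0$. Passing to the limit in (3) shows that every cluster point is a saddle point.

Use one cluster point as $(\hat\mu,\hat\nu)$ in (11). The corresponding sequence $W_t$ is bounded and satisfies $W_{t+1}\le W_t+\frac34\tau\|L\delta^t\|^2$, where the last term is summable. So $W_t$ converges, and its limit along a subsequence is zero. As $e^t\to0$, the whole sequence of iterates tends to $(\hat\mu,\hat\nu)$.

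The first bound in (6) follows from (13) and $\nu^0-\nu^t=\tau t(L\bar\mu^t-c)$. Summing (12) gives $(1-q)\,t\langle\rho,\bar\mu^t\rangle\le R^2/\tau$. The second bound then follows from

$$\langle\theta,\bar\mu^t\rangle-E^*=\langle\rho,\bar\mu^t\rangle+\langle\nu^*,L\bar\mu^t-c\rangle.$$

**(b)** Minimize

$$\Phi(\mu,\mu')=\langle\theta,\mu+\mu'\rangle+\tfrac12Q(\mu'-\mu)$$

over the compact polytope $\{(\mu,\mu')\in C^2:L(\mu+\mu')=2c\}$. On the diagonal, $\Phi\ge2E^*$. By (7), some point off the diagonal has $\Phi\le2E^*$. So there is a minimizer with $\mu\ne\mu'$.

At this minimizer put $e=L\mu-c$. Then $L\mu'-c=-e$ and $L\delta=-2e$. The constraints are linear, so the first-order conditions hold with some multiplier $\bar\nu$. They state that

$$L^\top(\bar\nu-\tfrac32\tau e)-\theta-\delta/\tau\qquad\text{and}\qquad L^\top(\bar\nu+\tfrac32\tau e)-\theta+\delta/\tau$$

lie in the normal cones of $C$ at $\mu'$ and at $\mu$, respectively. Consequently (3) exchanges the two states

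$$\big(\mu,\ \bar\nu-\tfrac12\tau e,\ \bar\nu-\tfrac32\tau e\big)\qquad\text{and}\qquad\big(\mu',\ \bar\nu+\tfrac12\tau e,\ \bar\nu+\tfrac32\tau e\big).\qquad∎$$

### Proof of Theorem 2

Differences of points of $C$ satisfy $\|L\delta\|^2\le\lambda_C\|\delta\|^2$. So (5) holds with $q=\frac34\tau^2\lambda_C$, which proves sufficiency.

Conversely, choose $z\ne0$ with $\|Lz\|^2=\lambda_C\|z\|^2$, taking $z\in T$ if $C=\Delta$. The point $\bar\mu$ that is uniform on every factor is feasible, and $\bar\mu\pm\epsilon z\in C$ for a small $\epsilon>0$. If $\tau^2\lambda_C\ge4/3$, this pair satisfies (7) for $\theta=0$. If the inequality is strict, it satisfies (7) for all small $\theta$, by continuity of $E^*$. ∎

### Proof of Theorem 3

**(a)** The set $S=S_\gamma$ meets every factor, because it contains the support of an optimal solution. Let $\mu,\mu'\in\Delta$ and write $\delta=z+y$, where $z$ is the orthogonal projection of $\delta$ onto $T(S)$. Each block $y_a$ equals $\delta_a$ outside $S$, is constant on $S$, and has sum zero.

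Let $p_a^+$ and $p_a^-$ be the sums of the positive and negative parts of $\delta_a$ outside $S$. Put $m_a=\max(p_a^+,p_a^-)$. Then

$$\|y_a\|_1=p_a^++p_a^-+|p_a^+-p_a^-|=2m_a.$$

The numbers $p_a^+$ and $p_a^-$ are at most the masses of $\mu'_a$ and $\mu_a$ outside $S$. Therefore $m_a\le1$ and

$$\sum_am_a^2\le\sum_am_a\le\langle\rho,\mu+\mu'\rangle/\gamma.$$

A zero-sum vector of $\ell_1$-norm at most $2m$ has squared Euclidean norm at most $2m^2$. Marginalization preserves zero sums and does not increase the $\ell_1$-norm. Hence

$$\|(Ly)_{vb}\|^2\le2(m_b+m_v)^2\le2(r+d)\big(m_b^2/r+m_v^2/d\big).$$

Since $(Ly)_v=0$, summation gives $\|Ly\|^2\le2(r+d)\langle\rho,\mu+\mu'\rangle/\gamma$. Also $\|Lz\|^2\le\lambda(S)\|\delta\|^2$. By the triangle and Cauchy–Schwarz inequalities,

$$\|L\delta\|^2\le\Big(\tau\lambda(S)+\frac{2(r+d)}\gamma\Big)\Big(\frac1\tau\|\delta\|^2+\langle\rho,\mu+\mu'\rangle\Big).$$

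This is (5) with the stated $q$.

If slices contain at most $k$ elements of $S$, every $z\in T(S)$ satisfies $\|L_{vb}z_b\|^2\le k\|z_b\|^2$. Thus

$$\|Lz\|\le\sqrt{rk}\,\|z_{\mathcal H}\|+\sqrt d\,\|z_{\mathcal V}\|\le\sqrt{rk+d}\,\|z\|.$$

**(b)** By the Goldman–Tucker theorem [17], a solvable LP has an optimal pair with $\mu^*+\rho>0$ in every coordinate. For this pair, $S^*$ is both the support of $\mu^*$ and the zero set of $\rho$.

Suppose that $\tau^2\lambda(S^*)\ge4/3$, and let $z\in T(S^*)$ attain $\lambda(S^*)$. For small $\epsilon>0$, the points $\mu^*\pm\epsilon z$ lie in $\Delta$ and satisfy (7). So (3) cycles. Scaling $\theta$ does not change $S^*$, which gives the upper bound in (9).

For the lower bound, choose $\gamma_0>0$ below all positive entries of $\rho$. Apply (a) to $s\theta$ with reduced costs $s\rho$ and $\gamma=s\gamma_0$. Then $S_\gamma=S^*$, and the second term of (8) tends to zero as $s\to\infty$. ∎

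### Preliminaries for Theorem 4

Implied constants depend only on $r$ and $d$, and $K$ is large. We use $g^rK^{r-1}=g^{-2}$ and put

$$\ell=\lceil\log^2(K|\mathcal V|)\rceil=K^{o(1)}.$$

An event is *very likely* if it fails with probability $(K|\mathcal V|)^{-\omega(1)}$. The estimates below are uniform, so we may intersect polynomially many such events, in terms of $K|\mathcal V|$.

For a binomial variable $X$ we use the following Chernoff bounds:

- $\Pr(X\le m/2)\le e^{-m/8}$ if $\mathbb EX\ge m$;
- $\Pr(X\ge2m)\le e^{-m/3}$ if $\mathbb EX\le m$.

The *cost* of a distribution is its scalar product with the potentials. The point mass at $i$ is denoted by $\chi_i$.

**Lemma 1.** *Let $s\ge2$, and let $J\subseteq\mathbb Z_n^s$ be a union of $p$ cosets of the diagonal subgroup $\{(i,\dots,i)\}$. Give its elements independent uniform costs in $[0,1]$. For every integer $j\ge1$, with probability at least $1-2^{-j}$ there is a distribution on $J$ with uniform marginals and cost at most $2sj/p$.*

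*Proof.* We use the following case of the inequality of [13]. Suppose that an LP in nonnegative variables has $m$ equality constraints, a fixed feasible point $\hat x$, and independent exponential costs of mean one. Then its expected minimum is at most $m\max_i\hat x_i$.

Here $m=sn$, and $\hat x\equiv1/(pn)$ is feasible. For exponential costs, the minimum is therefore at most $2s/p$ with probability at least $1/2$.

Take $j$ independent exponential cost arrays, and let $X$ be $j$ times their entrywise minimum. With probability at least $1-2^{-j}$, the minimum for the costs $X$ is at most $2sj/p$. The entries of $1-e^{-X}$ are independent, uniform, and at most those of $X$. ∎

Call $U\subseteq\mathcal V$ *scattered* if its nodes have pairwise distance at least three, where nodes sharing a factor are adjacent. Define

$$\varepsilon_n=\begin{cases}\sqrt{n/K}+\ell/n,&r=2,\\ n/K+\ell/n^{r-2},&r\ge3.\end{cases}$$

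**Lemma 2.** *Let $U$ be scattered and let $K^{1/(r+1)}\le n\le K/2$. Let states $i_{ub}\in\mathcal X_u$ be given for $u\in U$ and $b\ni u$, depending at most on the unary potentials of $U$. Very likely there are distributions $\xi_a$, $a\in\mathcal F\setminus U$, each of cost $O(\varepsilon_n)$, such that*

$$L_{ub}\xi_b=\chi_{i_{ub}}\quad(u\in U),\qquad L_{vb}\xi_b=\xi_v\quad(v\notin U),$$

*and each $\xi_v$ is uniform on a set $Y_v$ of $n$ states. Very likely, too, the $n$ smallest entries of every unary potential are at most $2n/K$.*

*Proof.* The last statement is a Chernoff bound. Let $Y_v$ consist of the $n$ cheapest states of $v$, with the following exception.

If $r=2$ and $b=\{u,v\}$ with $u\in U$, take instead the $n$ states $j$ of $v$ with the smallest values of $\max(\theta_v(j),\theta_b(i_{ub},j))$. Very likely these values are at most $\sqrt{2n/K}$. Put $\xi_b=\chi_{i_{ub}}\otimes\xi_v$. Each $v$ lies in at most one such edge, because $U$ is scattered.

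The potentials of the remaining factors $b$ are independent of all sets $Y_v$. Apply Lemma 1 to each of them with $j=\ell$. If $b$ avoids $U$, use $\prod_{v\in b}Y_v$, with $s=r$ and $p=n^{r-1}$. If $b$ contains $u\in U$ and $r\ge3$, fix $x_u=i_{ub}$ and use $\prod_{v\in b\setminus\{u\}}Y_v$, with $s=r-1$ and $p=n^{r-2}$. ∎

**Lemma 3.** *Let $\gamma\ge g$ be deterministic, with $\gamma\to0$. There is $\kappa=\kappa(r,d)>0$ for which the following implication is very likely. If*

$$E^*(\min(\theta,\gamma))=E^*(\theta),\tag{14}$$

*with the minimum taken entrywise, then (3) is convergent for all $\tau\le\kappa g\,(g/\gamma)^{r/2}$.*

*Proof.* Put $\theta'=\min(\theta,\gamma)$ and $h=\theta-\theta'\ge0$. Let $\nu'$ be dual optimal for $\theta'$, with reduced costs $\rho'$. Define

$$\nu^*_v=\nu'_v,\qquad\nu^*_{vb}=\nu'_{vb}-h_v/d_v.$$

Then $\rho=\theta-L^\top\nu^*$ is given by

$$\rho_v=\rho'_v,\qquad\rho_b(x_b)=\rho'_b(x_b)+h_b(x_b)+\sum_{v\in b}h_v(x_v)/d_v.$$

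So $\nu^*$ is dual feasible for $\theta$, and it is optimal by (14). Moreover, $\rho_b(x_b)<\gamma$ implies

$$\theta_b(x_b)<2\gamma\qquad\text{and}\qquad\theta_v(x_v)<(d+1)\gamma\quad\text{for all }v\in b.\tag{15}$$

We count the configurations satisfying (15), without conditioning on (14). Very likely every node has at most $2(d+1)\gamma K$ states of cost below $(d+1)\gamma$. Given such unary potentials, the count in a slice is binomial with mean at most

$$m=2\gamma\big(2(d+1)\gamma K\big)^{r-1}.$$

Since $m\ge g^{-2}$, very likely all counts are at most $2m$. Theorem 3(a) then gives $\lambda(S_\gamma)=O(\gamma^rK^{r-1})=O(g^{-2}(\gamma/g)^r)$. For the stated $\tau$, the left side of (8) is $O(\kappa^2+\kappa)$. A small $\kappa$ therefore suffices. ∎

Note that (14) holds whenever some optimal solution for $\theta'=\min(\theta,\gamma)$ is supported on entries with $\theta'<\gamma$. Indeed, $\theta'=\theta$ on these entries, and $\theta'\le\theta$ everywhere.

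### Proof of Theorem 4

**(a)** Take a maximal scattered set $U$, so that $|\mathcal F|=O(|U|)$. For each $u\in U$, fix a factor $b_u\ni u$, and let $o_u$ and $o'_u$ be the two cheapest states of $u$.

We construct a feasible point $\xi$ such that

$$\langle\theta,\xi\rangle=O(g|U|),\qquad\xi_u=\chi_{o_u},\qquad\|\xi_{b_u}\|^2=O(g^2)\qquad(u\in U).\tag{16}$$

Apply Lemma 2 with all $i_{ub}=o_u$, and set $\xi_u=\chi_{o_u}$.

If $r=2$, use $n=\lceil\sqrt K\rceil$. Then $\varepsilon_n=O(g)$ and $\|\xi_{b_u}\|^2=1/n\le g^2$, which gives (16).

If $r\ge3$, use $n=\lceil gK\rceil$. Then $gn^{r-2}\ge K^{(2r-5)/(r+2)}$, so again $\varepsilon_n=O(g)$. It remains to spread out $\xi_{b_u}$.

The set $\prod_{v\in b_u\setminus\{u\}}Y_v$ depends only on unary potentials and consists of $n^{r-2}$ diagonal cosets. Form $N=\lfloor n^{r-2}/p\rfloor=\Omega(gn^{r-2})$ disjoint groups of $p=\lceil1/g\rceil$ cosets each. Keep $x_u=o_u$ fixed and apply Lemma 1 with $j=1$. Independently and with probability at least $1/2$, each group supports a distribution with uniform marginals and cost at most $2rg$. Very likely at least $N/4$ groups do.

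Replace $\xi_{b_u}$ by the average of these distributions. They have disjoint supports and entries at most $1/n$. The entries of their average are therefore at most

$$4/(nN)=O\big(1/(gn^{r-1})\big)=O(g^2).$$

This proves (16).

Construct $\xi'$ in the same way from the states $o'_u$. Let $\mu$ and $\mu'$ equal $\xi$ and $\xi'$, respectively, on the factors $b_u$. On all other factors, including the unary ones, let both equal $(\xi+\xi')/2$.

Then $L(\mu+\mu')=2c$ and $(L\delta)_{ub_u}=\chi_{o'_u}-\chi_{o_u}$. Together with $E^*\ge0$, this gives

$$\|L\delta\|^2\ge2|U|,\qquad\|\delta\|^2=O(g^2|U|),\qquad\langle\theta,\mu+\mu'\rangle-2E^*=O(g|U|).$$

Thus (7) holds for all $\tau\ge\kappa_2g$ if $\kappa_2$ is large enough.

**(b)** By Lemma 3, it suffices to prove (14) for $\gamma=g$.

Choose $n=\lceil K^{1/3}\rceil$ if $r=2$, and $n=\lceil K^{1/(r-1)}\rceil$ otherwise. Then $\varepsilon_n=K^{-\alpha+o(1)}$, where $\alpha=1/3$ or $\alpha=(r-2)/(r-1)$, respectively. In both cases $\alpha>(r-1)/(r+2)$. Since $|\mathcal F|\le K^{o(1)}$, we have $|\mathcal F|^2\varepsilon_n=o(g)$.

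Let $o_u$ be the cheapest state of $u$. For every $u$, $b\ni u$ and $i\in\mathcal X_u$, apply Lemma 2 with $U=\{u\}$, $i_{ub}=i$, and $i_{ub'}=o_u$ for $b'\ne b$. Setting $\xi_u=\chi_{o_u}$ gives a point $\xi^{ubi}\in\Delta$. Very likely all these points have cost at most a number $\eta=O(|\mathcal F|\varepsilon_n)$.

The residual $L\xi^{ubi}-c$ equals $\chi_i-\chi_{o_u}$ in block $(u,b)$ and vanishes elsewhere. In particular, $\xi^{ubo_u}$ is feasible.

Let $(\mu^*,\nu)$ be an optimal pair for $\theta'=\min(\theta,g)$. Its value satisfies $0\le E'\le\eta$. For every $\xi\in\Delta$, dual feasibility gives

$$\langle\nu,L\xi-c\rangle\le\langle\theta',\xi\rangle-E'\le\langle\theta',\xi\rangle.$$

Put $f_{ub}(i)=\nu_{ub}(i)-\nu_{ub}(o_u)$. Insert first $\xi^{ubi}$, and then $\xi^{ubo_u}$ with its unary block at $u$ replaced by $\chi_i$. We obtain

$$f_{ub}(i)\le\eta,\qquad\theta'_u(i)+\sum_{b\ni u}f_{ub}(i)\ge-\eta.\tag{17}$$

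Define

$$\psi_v=\theta'_v+\sum_{b\ni v}f_{vb},\qquad\psi_b(x_b)=\theta'_b(x_b)-\sum_{v\in b}f_{vb}(x_v),\qquad m_a=\min\psi_a.$$

On each factor, $\psi_a$ differs from the reduced costs of $\nu$ by a constant. Hence $\psi_a=m_a$ on the support of $\mu_a^*$, and

$$\sum_am_a=\langle\psi,\mu^*\rangle=E'\le\eta.$$

By (17), every $m_a$ is at least $-r\eta$. Therefore every $m_a$ is at most $r|\mathcal F|\eta$.

Put $B=r(|\mathcal F|+1)\eta=o(g)$. If $\mu_b^*(x_b)>0$, then $\psi_b(x_b)=m_b$. Together with (17) and $\theta'\ge0$, this gives

$$\theta'_b(x_b)\le B,\qquad-f_{vb}(x_v)\le B\quad(v\in b).$$

If $\mu_v^*(i)>0$, every $b\ni v$ has a configuration of positive mass with $x_v=i$. Hence

$$\theta'_v(i)=m_v-\sum_{b\ni v}f_{vb}(i)\le(d+1)B.$$

So $\theta'<g$ on the support of $\mu^*$, and (14) follows.

**(c)** Put $m=\lceil\log_2K\rceil+1$. If both sides of the grid have fewer than $m$ nodes, (b) applies. Otherwise every node lies on a straight path $v_1,\dots,v_m$. Such a path has at most $2m+2$ outside neighbors and meets at most $4m+1$ factors. Let $\eta=(\ell^2/K)^{1/4}$.

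*Claim.* Very likely, for every such path and every labeling of its outside neighbors, the path can be labeled so that all factors meeting it have potential at most $\eta$.

Fix the path and the outside labels. Let $A_j$ be the set of states of $v_j$ that end an admissible labeling of $v_1,\dots,v_j$. Here admissible means that the potential is at most $\eta$ on these nodes, on the edges between them, and on their edges to outside neighbors.

The size of $A_1$ is binomial with mean at least $K\eta^4=\ell^2$. For $j+1<m$, given $A_1,\dots,A_j$, the size of $A_{j+1}$ is binomial with mean at least

$$K\eta^3\big(1-(1-\eta)^{|A_j|}\big)\ge\tfrac12\ell^2\min(|A_j|,1/\eta).$$

For $j+1=m$, the same bound holds with an additional factor $\eta$.

Apply the Chernoff bound successively. Except with probability $me^{-\ell^2/16}$, we get $|A_j|\ge\min(2^j,1/\eta)$ for all $j<m$, hence $|A_{m-1}|\ge1/\eta$, and finally $A_m\ne\emptyset$. There are at most $2|\mathcal V|K^{2m+2}=e^{O(\ell)}$ choices of path and outside labels. A union bound proves the claim.

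Let $\gamma=(4m+2)\eta$, and let $\mu^*$ be optimal for $\theta'=\min(\theta,\gamma)$. The edges meeting a straight path form a tree. Locally consistent marginals on a tree come from a joint distribution [18], so the restriction of $\mu^*$ to this tree is a mixture of labelings.

Suppose that a labeling of positive weight had $\theta'$-cost above $(4m+1)\eta$ on the factors meeting the path. By the claim, we could relabel the path at a lower cost while keeping the outside labels. All outside marginals would be preserved, giving a feasible point cheaper than $\mu^*$. This is impossible.

Every factor meets one of the paths, so $\theta'<\gamma$ on the support of $\mu^*$. Thus (14) holds. Finally, $1\le\gamma/g=O(\log^2(K|\mathcal V|))$, and Lemma 3 gives the stated range of steps. ∎
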